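# Exact Tracking Exponents for Model Reference Adaptive Control with Random Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow network with $m$ random ReLUs approximates a smooth function on a ball to accuracy $O(m^{-1/2})$, and this bound is inherited by the tracking error of an adaptive controller built from the network. We ask how small the tracking error really is. For a nondegenerate reference with $d$ rationally independent frequencies, and with controller gains that do not grow with $m$, we show that the root-mean-square error is $m^{-\beta_d}$ up to logarithmic factors, where $\beta_d=\frac12+\min\{\frac5{2d},\frac2{d-1}\}$. The state dimension does not enter the exponent. For a simple periodic orbit the rate is $m^{-3}$, and it can also be attained in peak error. The neurons are sampled uniformly, with no knowledge of the reference. For $d\le5$ the exponent is exact for every plant that is not affine on the orbit. For all $d$ it is the best worst-case exponent of any regressor of comparable size with bounded, slowly varying weights.

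## I. Introduction

In model reference adaptive control (MRAC), an unknown nonlinearity is often modeled by a network whose hidden layer is frozen and whose output layer is adapted online [2]. Lamperski and Lekang [1] proved that $m$ randomly drawn ReLUs give uniform error $O(m^{-1/2})$ on a ball in $\mathbb R^n$. The standard MRAC analysis then gives tracking error of the same order.

That analysis leaves out two features of the closed loop. The state stays near the reference orbit, so most of the ball is never visited. The approximation error also passes through stable dynamics, which attenuate its rapid oscillations. This raises the question of how much tracking accuracy $m$ random neurons actually provide.

Our main contribution answers this question for periodic and quasi-periodic references. If the reference fills a nondegenerate $d$-dimensional torus, the root-mean-square (RMS) tracking error is $m^{-\beta_d}$ up to logarithms, where

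$$
\beta_d=\begin{cases}\frac12+\frac5{2d},& d\le5,\\[2pt] \frac12+\frac2{d-1},& d\ge5.\end{cases}\tag{1}
$$

The first values are $3,\frac74,\frac43,\frac98,1$. The hypothesis covers every smooth simple closed orbit, and every reference input made of at most $n/2$ sinusoids. The formula changes at $d=5$ because slow combinations of the reference frequencies, which the plant does not attenuate, begin to dominate.

The proof rests on a correction to the importance sampling construction of [1]. Half of the neurons are used as in that paper. With asymptotically negligible weights, the other half cancel nearly $m$ prescribed Fourier coefficients of the error on the orbit. The remaining coefficients keep their Monte Carlo size, and the error has a small Lipschitz constant on the whole ball. A small-gain argument then closes the loop.

The closest results on control are [1] and [3], both based on uniform approximation at rate $m^{-1/2}$. Gradient bounds are given in [4]. On a full ball the approximation rate improves to $m^{-1/2-3/(2n)}$, in $L_2$ for frozen hidden layers [5], [6] and uniformly for trained ones [7]. For quasi-uniform frozen neurons it saturates there [8]. Since $d<n$, the exponent (1) is always larger. Learning along periodic orbits with radial basis functions is studied in [11]. Rates that depend on the dimension of a manifold appear in [9], [10], where the approximator is built from that manifold. Here the hidden layer is independent of the orbit, the effect of the plant's filtering is determined, and the closed-loop bounds are two-sided.

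Several ingredients are borrowed. Lemma 1 combines the trace theorem with the known Sobolev description of ReLU integrals [5], [6]. The correction step is related to leverage-score and least-squares arguments in [12], [13]. Lemma 3 uses the visibility principle of limited-data tomography [14]. The adaptive law combines Monopoli's augmented error [15] with the decreasing step size of online gradient descent [16].

Section II fixes notation. Section III proves the approximation results, Section IV applies them to MRAC, and Section V concludes.

## II. Notation

The closed Euclidean ball of radius $R$ is $B_0(R)$, and $\sigma(y)=\max\{0,y\}$. We write $\langle y\rangle=1+\|y\|$. The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries normalized measure and the inner product $(v,w)$. Fourier coefficients are $\hat v(k)$, and $\|v\|_{H^r}^2=\sum_k\langle k\rangle^{2r}|\hat v(k)|^2$. The projection onto a set of frequencies $\Lambda$ is $\Pi_\Lambda$. Throughout,

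$$
p=\frac{d+3}2,\qquad \ell_m=(\log m)^{11},\qquad 
\|e\|_{\rm rms}^2=\limsup_{T\to\infty}\frac1T\int_0^T\|e_t\|^2dt .
$$

We fix a failure probability $\nu\in(0,1)$. Positive constants $c,C$ may depend on $\nu$, $n$, $R$, the bound $M$ below, the orbit and the fixed controller data. They never depend on $m$. Equality up to such constants is written $\asymp$.

## III. Approximation Along a Reference Orbit

This section finds the approximation rate in the norm that governs tracking.

### A. Background

For $\theta=(\alpha,\tau)\in\mathbb S^{n-1}\times[-R,R]$, let $\sigma_\theta(x)=\sigma(\alpha^\top x-\tau)$. Let $\theta,\theta_1,\dots,\theta_m$ be independent and uniformly distributed, and set

$$
\Psi(x)^\top=\begin{bmatrix}1&x^\top&m^{-1/2}\sigma_{\theta_1}(x)&\cdots&m^{-1/2}\sigma_{\theta_m}(x)\end{bmatrix}.
$$

This is the regressor of [1], scaled so that it is $\sqrt2$-Lipschitz and $\|\Psi(0)\|\le1+R$ for every $m$.

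Let $\mathcal F_M$ be the set of $2M$-Lipschitz functions $F:\mathbb R^n\to\mathbb R$ that satisfy

$$
F(x)=a^\top x+b+\mathbb E[g(\theta)\sigma_\theta(x)]\quad\text{on }B_0(R),\qquad \|a\|,|b|,\|g\|_\infty\le M.\tag{2}
$$

By Lemma 1 and Corollary 2 of [1], every function satisfying the smoothness condition of that paper belongs to some $\mathcal F_M$.

An *orbit* consists of a smooth embedding $\gamma$ of $\mathbb T^d$ into the interior of $B_0(R)$ and a vector $\omega\in\mathbb R^d$ with rationally independent entries. It describes the motion $t\mapsto\gamma(\omega t)$. On $\mathbb T^d$ define

$$
u_\theta=\alpha^\top\gamma-\tau,\qquad \dot u_\theta=\omega^\top\nabla u_\theta,\qquad \phi_\theta=\sigma(u_\theta).
$$

Call $\theta$ *regular* if $\nabla u_\theta$ and $\nabla\dot u_\theta$ are linearly independent wherever $u_\theta=\dot u_\theta=0$. Call the orbit *nondegenerate* if $d=1$, or if for every $s\in\mathbb T^d$ and $\xi\ne0$ there is a regular $\theta$ such that $u_\theta(s)=0$ and $\nabla u_\theta(s)$ is a nonzero multiple of $\xi$. Lemma 6 verifies this for sums of sinusoids.

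The filtering of the plant is captured by the norm

$$
\|v\|_\omega^2=\sum_{k\in\mathbb Z^d}\frac{|\hat v(k)|^2}{\langle\omega^\top k\rangle^2}.
$$

### B. Approximation with Random ReLU Networks

Given output weights $\Theta$, write $\Delta=F-\Theta^\top\Psi$ and $\Delta_\gamma=\Delta\circ\gamma$. Say that $\Theta$ is *$\eta$-admissible* if $\|\Theta\|\le3M$ and $\Delta$ is $\eta$-Lipschitz on $B_0(R)$.

**Theorem 1.** *Fix an orbit and $\eta>0$. For all large $m$ and every $F\in\mathcal F_M$, each of the following holds for some $\eta$-admissible $\Theta$ with probability at least $1-\nu$.*

*(a) If the orbit is nondegenerate, then $\|\Delta_\gamma\|_\omega\le\ell_m m^{-\beta_d}$.*

*(b) For any orbit, $\|\Delta_\gamma\|_{L_2}\le\ell_m m^{-1/2-3/(2d)}$.*

*(c) If $d=1$, then $\Delta_\gamma$ has a periodic antiderivative bounded by $\ell_m m^{-3}$.*

**Theorem 2.** *The following hold for all large $m$.*

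*(a) Let the orbit be nondegenerate, and let $\Phi$ be any continuous regressor, deterministic or random, with at most $2m$ entries. There is a deterministic $F\in\mathcal F_M$ such that, with probability at least $1-\nu$,*
$$\inf_\Theta\|(F-\Theta^\top\Phi)\circ\gamma\|_\omega\ge m^{-\beta_d}/\ell_m .$$

*(b) Fix any orbit, $\bar M>0$, and any $F\in\mathcal F_M$ that agrees with no affine function on $\gamma(\mathbb T^d)$. With probability at least $1-\nu$,*
$$\inf_{\|\Theta\|\le\bar M}\|(F-\Theta^\top\Psi)\circ\gamma\|_\omega\ge c\,m^{-1/2-5/(2d)} .$$
*In (b), $c$ and the threshold for $m$ also depend on $F$ and $\bar M$.*

To see where (1) comes from, note that importance sampling leaves squared error of order $m^{-1}\langle k\rangle^{-d-3}$ at frequency $k$. We will cancel the frequencies that contribute most to $\|\cdot\|_\omega$. For $d<5$ most of these lie in a ball. For $d>5$ most lie near the hyperplane $\omega^\top k=0$. Subsection C shows that uniformly sampled neurons can reach both kinds, and Subsection D performs the cancellation.

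### C. The Spectrum of a Neuron

**Lemma 1.** *For smooth $v$ on $\mathbb T^d$, we have $\mathbb E|(\phi_\theta,v)|^2\asymp\|v\|_{H^{-p}}^2$.*

*Proof.* We may take $v$ real. Let $\mu$ be the image of the measure $v(s)ds$ under $\gamma$, and let $V(\alpha,\tau)=(\phi_\theta,v)$. Then $\partial_\tau^2V(\alpha,\cdot)$ is the image $\mu_\alpha$ of $\mu$ under $x\mapsto\alpha^\top x$, and $\hat\mu_\alpha(r)=\hat\mu(r\alpha)$.

Choose $\chi\in C_c^\infty(-R,R)$ equal to one near the supports of all $\mu_\alpha$. For any test function $\psi$,

$$
\int\psi\,d\mu_\alpha=\int V(\chi\psi)''d\tau,\qquad 
\int_{-R}^RV\psi\,d\tau=\int\chi(y)\int_{-R}^R\sigma(y-\tau)\psi(\tau)\,d\tau\,d\mu_\alpha(y).
$$

Hence $\|V(\alpha,\cdot)\|_{L_2(-R,R)}\asymp\|\mu_\alpha\|_{H^{-2}(\mathbb R)}$. Polar coordinates give

$$
\mathbb EV^2\asymp\int_{\mathbb R^n}|\hat\mu(\zeta)|^2\|\zeta\|^{1-n}\langle\zeta\rangle^{-4}d\zeta\asymp\|\mu\|_{H^{-(n+3)/2}(\mathbb R^n)}^2 .
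$$

Near $\zeta=0$ we used that $\mu$ has fixed compact support, so that its Sobolev norm controls $\sup_{\|\zeta\|\le1}|\hat\mu(\zeta)|$.

By the trace theorem, composition with $\gamma$ maps $H^{(n+3)/2}(\mathbb R^n)$ boundedly onto $H^p(\mathbb T^d)$. Its adjoint $v\mapsto\mu$ is therefore bounded above and below. ∎

In particular, $\mathbb E|\hat\phi_\theta(k)|^2\le C\langle k\rangle^{-d-3}$, and $\|F\circ\gamma\|_{H^p}\le C$ for $F\in\mathcal F_M$.

To bound individual neurons we use the second differences
$$S_iv(s)=v(s+he_i)-2v(s)+v(s-he_i),$$
where $e_i$ is a coordinate vector. Their Fourier multipliers are $2\cos(hk_i)-2$. If $h=1/K$ and $2\le K\le\langle k\rangle<2K$, at least one of these $d$ multipliers has modulus at least $c$.

**Lemma 2.** *For every $\theta$, $k$ and $K\ge1$,*
$$|\hat\phi_\theta(k)|\le C\langle k\rangle^{-2},\qquad\sum_{K\le\langle k\rangle<2K}|\hat\phi_\theta(k)|^2\le CK^{-3}.$$

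*Proof.* Since $\sigma$ is convex and $1$-Lipschitz, $S_i\phi_\theta\ge-|S_iu_\theta|\ge-Ch^2$. The function $S_i\phi_\theta$ has mean zero, so $\|S_i\phi_\theta\|_{L_1}\le Ch^2$. Also $\|S_i\phi_\theta\|_\infty\le Ch$, so $\|S_i\phi_\theta\|_{L_2}^2\le Ch^3$. Taking $h=1/K$ proves both claims when $K\ge2$. The remaining frequencies are covered by $|\phi_\theta|\le 2R$. ∎

For $K=1,2,4,\dots$ and $j=1,2,\dots$, define the cells
$$Q_{K,j}=\{k:\ K\le\langle k\rangle<2K,\ \ j\le\langle\omega^\top k\rangle<j+1\}.$$
The next lemma finds a sufficiently rich set of neurons, none of which concentrates on one cell.

**Lemma 3.** *For a nondegenerate orbit there is a set $G$ of parameters such that*

$$
\mathbb E\big[|(\phi_\theta,v)|^21_G(\theta)\big]\ge c\|v\|_{H^{-p}}^2\quad\text{for all smooth }v,\tag{3}
$$

$$
\sum_{k\in Q_{K,j}}|\hat\phi_\theta(k)|^2\le CK^{-4}\log(2K)\quad\text{for all }\theta\in G\text{ and all }K,j.\tag{4}
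$$

*Proof.* For $d=1$, let $G$ contain all parameters and use Lemmas 1 and 2. Suppose that $d\ge2$.

The regular parameters form an open set. At a zero of the map $(s,\theta)\mapsto(u_\theta(s),\dot u_\theta(s))$, the nonzero vector $D\gamma(s)\omega$ is tangent to the sphere at $\alpha$. Varying $\tau$, and varying $\alpha$ in this direction, shows that the map is a submersion there. By parametric transversality, almost every $\theta$ is regular.

Let $G_1\subset G_2\subset\cdots$ be compact sets whose interiors exhaust the regular parameters with $|\tau|<R$. We show that every $G_l$ satisfies (4), and that some $G_l$ satisfies (3).

*Step 1: the bound (4).* It suffices to consider large $K$. Let $h=1/K$, $\theta\in G_l$, $u=u_\theta$, and $N=\{|u|\le h\|\nabla u\|_\infty\}$. Outside $N$, the three values of $u$ in $S_i$ have the same sign. Thus
$$|S_i\phi_\theta|\le Ch1_N+Ch^2.$$
Regularity implies that $\nabla u\ne0$ on $\{u=0\}$, so $|N|\le Ch$, uniformly on $G_l$.

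The map $U_t=\big(u,\,(u(\cdot+t\omega)-u)/t\big)$ is smooth in $(s,\theta,t)$, with $U_0=(u,\dot u)$. By compactness there are $t_0\in(0,1]$ and $\delta>0$ such that, for $\theta\in G_l$ and $0\le t\le t_0$, some $2\times2$ minor of $DU_t$ has modulus at least $\delta$ wherever $\|U_t\|\le\delta$. The inverse function theorem gives $|U_t^{-1}(O)|\le C|O|$ for sets $O$ in that disc.

On $N\cap(N-t\omega)$, the map $U_t$ takes values in a centered rectangle with sides $Ch$ and $Ch/t$. Together with $|N|\le Ch$, this gives
$$|N\cap(N-t\omega)|\le Ch\min\{1,h/t\}.$$
Therefore

$$
\Big\|\int_0^{t_0}e^{\mp\mathrm ijt}S_i\phi_\theta(\cdot+t\omega)\,dt\Big\|_{L_2}^2
\le Ch^4+Ch^2\int_0^{t_0}|N\cap(N-t\omega)|\,dt\le Ch^4\log\frac2h .
$$

The time integral is a Fourier multiplier of modulus at least $t_0/2$ where $|\omega^\top k\mp j|\le1$. Summing over $i$ and both signs proves (4).

*Step 2: the bound (3) up to a compact term.* With $\mu$ and $V$ as in Lemma 1, we claim that for some $l$,

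$$
\|v\|_{H^{-p}}\le C\|V\|_{L_2(G_l)}+C\|v\|_{H^{-p-1}}.\tag{5}
$$

Fix $s_0$ and $\xi_0\neq0$, and let $\theta_0=(\alpha_0,\tau_0)$ be given by nondegeneracy. Choose a smooth $\chi\ge0$, supported in some $G_l$, with $\chi(\theta_0)>0$. Define
$$\mathcal A\mu(x)=\int_{\mathbb S^{n-1}}(\chi\,\partial_\tau^2V)(\alpha,\alpha^\top x)\,d\alpha .$$
Fourier inversion in $\tau$ shows that, up to a smoothing operator, $\mathcal A$ is pseudodifferential with symbol
$$c\|\zeta\|^{1-n}\big[\chi(\bar\zeta,\bar\zeta^\top x)+\chi(-\bar\zeta,-\bar\zeta^\top x)\big],\qquad\bar\zeta=\zeta/\|\zeta\|.$$
So $\mathcal A$ has order $1-n$ and is elliptic at $(\gamma(s_0),\pm\alpha_0)$.

Let $\psi$ be a test function in the ball, with Radon transform $\mathcal R\psi$. Then $\int\psi\,\mathcal A\mu=\int V\partial_\tau^2(\chi\mathcal R\psi)$. The polar-coordinate calculation of Lemma 1 gives $\|\partial_\tau^2(\chi\mathcal R\psi)\|_{L_2}\le C\|\psi\|_{H^{(5-n)/2}}$. By duality,
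$$\|\mathcal A\mu\|_{H^{(n-5)/2}(B_0(R))}\le C\|V\|_{L_2(G_l)}.$$

We use the microlocal elliptic estimate [17, §18.1] in the following form. In any smooth coordinates, an elliptic point $(x_0,\zeta_0)$ has an open cone $\Gamma\ni\zeta_0$ such that every smooth cutoff $\varphi$ supported sufficiently near $x_0$ satisfies
$$\int_\Gamma|\widehat{\varphi\mu}(\zeta)|^2\langle\zeta\rangle^{-n-3}d\zeta\le C\|\mathcal A\mu\|^2_{H^{(n-5)/2}(B_0(R))}+C\|\mu\|^2_{H^{-(n+5)/2}}.$$
The last term is at most $C\|v\|_{H^{-p-1}}^2$ by the trace theorem.

Choose coordinates $(s,s')\in\mathbb R^d\times\mathbb R^{n-d}$ in which $\gamma(s)=(s,0)$. Then $\widehat{\varphi\mu}(\xi,\xi')=\widehat{\varphi_0v}(\xi)$, where $\varphi_0$ is $\varphi(\cdot,0)$ times a fixed smooth positive function. One of $\pm\alpha_0$ becomes a positive multiple of some $(\xi_0,\xi_0')$. For $\xi$ in a cone around $\xi_0$, integrating over $\xi'$ thus produces a factor of at least $c\|\xi\|^{n-d}$.

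It follows that the integral of $|\widehat{\varphi_0v}|^2\langle\xi\rangle^{-d-3}$ over that cone is bounded by the square of the right side of (5). A finite cover by such cones and a partition of unity on $\mathbb T^d$ prove (5).

*Step 3: removing the compact term.* If (3) fails for every $G_l$, there are $v_l$ with $\|v_l\|_{H^{-p}}=1$ and $\|V_l\|_{L_2(G_l)}\to0$. A subsequence converges to some $v$, weakly in $H^{-p}$ and strongly in $H^{-p-1}$. By Lemma 1, $v\mapsto V$ extends to a bounded injective map from $H^{-p}$ to $L_2$. The limit $V$ vanishes on every $G_l$, hence almost everywhere. So $v=0$, which contradicts (5). ∎

For a finite set $\Lambda=-\Lambda$, choose an $H^p$-orthonormal basis of the real trigonometric polynomials with frequencies in $\Lambda$. Let $X(\theta)\in\mathbb R^{|\Lambda|}$ be the coordinate vector of $\Pi_\Lambda\phi_\theta$. If $G$ satisfies (3), then

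$$
\|X(\theta)\|^2=\sum_{k\in\Lambda}\langle k\rangle^{d+3}|\hat\phi_\theta(k)|^2,\qquad 
cI\preceq\mathbb E[XX^\top1_G]\preceq\mathbb E[XX^\top]\preceq CI.\tag{6}
$$

The frequencies to be cancelled are
$$\Lambda_D=\{k:\ \langle k\rangle^{d+3}\langle\omega^\top k\rangle^2\le D^{2\beta_d}\}.$$

**Lemma 4.** *Let $G$ be as in Lemma 3, and let $\Lambda=\Lambda_D$ with $D$ large. Then*

$$
|\Lambda_D|\ge cD,\qquad\sup_G\|X\|^2\le CD\log^2D,\qquad
\sum_{k\notin\Lambda_D}\frac1{\langle k\rangle^{d+3}\langle\omega^\top k\rangle^{2}}\le CD^{1-2\beta_d}\log D.
$$

*Proof.* For $d\le5$, the set $\Lambda_D$ contains all $k$ with $\langle k\rangle\le cD^{1/d}$. For $d>5$, it contains all $k$ with $\langle k\rangle\le cD^{1/(d-1)}$ and $|\omega^\top k|\le|\omega_d|$. In the latter case, any $k_1,\dots,k_{d-1}$ can be completed by a $k_d$ of comparable size that satisfies the last inequality. In both cases $|\Lambda_D|\ge cD$.

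A cell has at most $CK^{d-1}$ points. If it meets $\Lambda_D$, then $j\le CK$ and $K^{d+3}j^2\le D^{2\beta_d}$. Summing over these cells gives
$$\sum K^{d-1}\le C\sum_{\substack{K\text{ dyadic}\\K\le D^{2\beta_d/(d+3)}}}\min\{K^d,\ D^{\beta_d}K^{(d-5)/2}\}.$$
Every term on the right is at most $D$. For $d\le5$, use the first entry when $K\le D^{1/d}$ and the second otherwise. For $d>5$, use the second entry and $K\le D^{1/(d-1)}$.

Thus $|\Lambda_D|\le CD\log D$, and (4) gives the bound on $X$. The tail sum is at most $\sum_{i\ge0}(2^iD)^{-2\beta_d}|\Lambda_{2^{i+1}D}|$. Since $2\beta_d>1$, this proves the last bound. ∎

### D. Corrected Importance Sampling

**Lemma 5.** *Let $G$ satisfy (3), and suppose that $\sup_G\|X\|^2\le Cm/\log^2m$. For each $F\in\mathcal F_M$ there are random weights $\Theta$ and an event $\mathcal E$ on which $\Theta$ is $\eta$-admissible and $\Pi_\Lambda\Delta_\gamma=0$. As $m\to\infty$, $\mathbb P(\mathcal E)\to1$ uniformly in $F$. Moreover,*

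$$
\mathbb E\big[|\hat\Delta_\gamma(k)|^21_{\mathcal E}\big]\le\frac Cm\langle k\rangle^{-d-3}\quad\text{for all }k.\tag{7}
$$

*Proof.* Write the network as $a^\top x+b+\sum_ic_i\sigma_{\theta_i}(x)$, with $a,b$ from (2). For the first batch, $i\le m_1=\lceil m/2\rceil$, take $c_i=g(\theta_i)/m_1$. Let $\Delta^0$ be the error before the remaining neurons are added. The coordinate vector of $\Pi_\Lambda\Delta^0_\gamma$ is
$$y=\mathbb E[gX]-\frac1{m_1}\sum_{i\le m_1}g(\theta_i)X(\theta_i).$$
By (6), $\mathbb E[yy^\top]\preceq CI/m$. By Lemma 1, $\Delta_\gamma^0$ satisfies (7).

Let $\Xi$ have columns $X(\theta_j)1_G(\theta_j)$ for $j>m_1$, and let $W=\Xi\Xi^\top$. Taking traces in (6) gives $|\Lambda|\le Cm/\log^2m$.

The matrix Chernoff inequality [18] applies to a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $L$. If its mean is at least $\lambda I$, the sum is at least $\lambda I/2$, except with probability $Ne^{-\lambda/(8L)}$. Hence $W\succeq cmI$, except with probability $me^{-c\log^2m}$.

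On this event, give the second batch the coefficients
$$\mathbf c=\Xi^\top W^{-1}y.$$
Then $\Xi\mathbf c=y$, so $\Pi_\Lambda\Delta_\gamma=0$. Since $y$ is independent of the second batch,

$$
\mathbb E[\mathbf c\mathbf c^\top\mid\theta_j,\ j>m_1]\preceq\frac Cm\,\Xi^\top W^{-2}\Xi\preceq\frac C{m^2}\,\Xi^\top W^{-1}\Xi .\tag{8}
$$

The matrix $\Xi^\top W^{-1}\Xi$ is an orthogonal projection of rank $|\Lambda|$. So the second moment of $\sum_{j>m_1}c_j\hat\phi_{\theta_j}(k)$, restricted to this event, is at most $Cm^{-1}\mathbb E|\hat\phi_\theta(k)|^2$. This proves (7).

The trace of (8) shows that $m\|\mathbf c\|^2\to0$ in probability. Hence $\|\Theta\|^2\le4M^2+m\|\mathbf c\|^2\le9M^2$ with probability tending to one. The Lipschitz constant of the correction is at most $\sqrt m\|\mathbf c\|$, which also tends to zero.

Finally, $\nabla\Delta^0(x)$ is almost everywhere the sampling error of the bounded vector $g(\theta)\alpha1\{\alpha^\top x>\tau\}$. As $x$ varies, the $m_1$ indicators take at most $(m_1+1)^{n+1}$ patterns. Symmetrization and the maximal inequality for Rademacher sums give $\mathbb E\|\nabla\Delta^0\|_\infty\le C\sqrt{\log m/m}$, as in [4]. Let $\mathcal E$ be the event that $W\succeq cmI$ and $\Theta$ is $\eta$-admissible. ∎

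### E. Proof of Theorem 1

For (a), apply Lemma 5 to $\Lambda_D$ with $D=m/\log^4m$. Lemma 4 and $\beta_d\le3$ give
$$\mathbb E[\|\Delta_\gamma\|_\omega^21_{\mathcal E}]\le Cm^{-1}D^{1-2\beta_d}\log D\le Cm^{-2\beta_d}\log^{21}m.$$
Markov's inequality proves the claim.

For (b), let $G$ contain all parameters, and take $\Lambda=\{\langle k\rangle<K\}$ with $K^d=m/\log^2m$. Lemma 2 gives $\|X\|^2\le CK^d$. Lemma 5 then gives $\mathbb E[\|\Delta_\gamma\|_{L_2}^21_{\mathcal E}]\le CK^{-3}/m$, and Markov's inequality applies again.

For (c), use the weights from (b). Set $\mathcal Jv(s)=\sum_{k\notin\Lambda}\hat v(k)e^{\mathrm iks}/(\mathrm ik)$. On $\mathcal E$, the function $\mathcal J\Delta_\gamma$ is an antiderivative of $\Delta_\gamma$.

Fix $s$ and put $r(\theta)=\mathcal J\phi_\theta(s)$. Lemmas 1 and 2 give $\mathbb Er^2\le CK^{-5}$ and $|r|\le CK^{-2}$. By the scalar Chernoff bound, the vector $\mathbf r=(r(\theta_j))_{j>m_1}$ satisfies $\|\mathbf r\|^2\le CmK^{-5}$, except with probability $e^{-c\log^2m}$. When also $W\succeq cmI$, the vector $z=W^{-1}\Xi\mathbf r$ satisfies $\|z\|^2\le CK^{-5}$.

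Condition on such a second batch. Then $\mathcal J\Delta_\gamma(s)$ is the first-batch sampling error of $g\,(r-z^\top X)$. This function is bounded by $CK^{-2}$ and has second moment at most $CK^{-5}$. Bernstein's inequality gives
$$|\mathcal J\Delta_\gamma(s)|\le C\sqrt{\frac{\log m}{mK^5}}+C\frac{\log m}{mK^2}\le Cm^{-3}\log^6m,$$
except with probability $m^{-4}$. Take a union bound over $m^3$ equally spaced points. Since $\mathcal J\Delta_\gamma$ is $C$-Lipschitz on $\mathcal E$, this proves (c). ∎

### F. Proof of Theorem 2

*Part (a).* Fix $\Phi$, and take $\Lambda=\Lambda_D$ with $D=m\log^3m$. For a standard Gaussian vector $\mathbf z\in\mathbb R^{|\Lambda|}$, set
$$g(\theta)=M\operatorname{sign}(\mathbf z^\top X(\theta)),\qquad F=\mathbb E_\theta[g\sigma_\theta]\in\mathcal F_M.$$
The coordinate vector of $\Pi_\Lambda(F\circ\gamma)$ is $y=\mathbb E_\theta[gX]$, and $\|y\|\le C$ by (6).

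The quantity $\mathbf z^\top y=M\mathbb E_\theta|\mathbf z^\top X|$ is a $C$-Lipschitz function of $\mathbf z$, so its variance is at most $C$. Its mean is
$$c\,\mathbb E\|X\|\ge c\,\frac{\mathbb E[\|X\|^21_G]}{\sup_G\|X\|}\ge\frac{c|\Lambda|}{\sqrt D\log D}\ge c\sqrt{m\log m}.$$

Let $Q$ project orthogonally onto the span of the coordinate vectors of the functions $\Pi_\Lambda(\Phi_i\circ\gamma)$. Its rank is at most $2m$. With probability tending to one, uniformly in $\Phi$, we have $\|Q\mathbf z\|\le2\sqrt m$ and $\|\mathbf z\|\le2|\Lambda|^{1/2}$, and $\mathbf z^\top y$ is at least half its mean. Then
$$\|(I-Q)y\|\ge\frac{\mathbf z^\top y-\|Q\mathbf z\|\|y\|}{\|\mathbf z\|}\ge\frac c{\log m}.$$

By the definition of $\Lambda_D$, every $\Theta$ satisfies
$$\|(F-\Theta^\top\Phi)\circ\gamma\|_\omega\ge D^{-\beta_d}\|(I-Q)y\|\ge cm^{-\beta_d}\log^{-10}m.$$
For random $\Phi$, take $\mathbf z$ independent of $\Phi$ and use Fubini's theorem to fix a value of $\mathbf z$.

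*Part (b).* We construct a test function that detects $F$ and almost annihilates the sampled neurons. Choose a smooth real $v_0$, orthogonal to $1$ and to the entries of $\gamma$, with $(v_0,F\circ\gamma)=1$. The function $V(\theta)=(v_0,\phi_\theta)$ is bounded and vanishes unless $u_\theta$ takes both signs.

For $A\ge4$, let $\psi_\theta$ be $K^{3/2}$ times the projection of $\phi_\theta$ onto $\{K\le\langle k\rangle<AK\}$. Lemmas 1 and 2 give

$$
\|\psi_\theta\|_{L_2}\le C,\qquad\mathbb E(\psi_\theta,w)^2\le CK^{-d}\|w\|_{L_2}^2\quad\text{for every real }w.\tag{9}
$$

By Sard's theorem, for almost every $\theta$ with $V(\theta)\ne0$, the function $u_\theta$ has a zero at which some $\partial_iu_\theta\ne0$. For small $h$, we then have $S_i\phi_\theta\ge c(\theta)h$ on a set of measure at least $c(\theta)h$. Take $h=1/(\sqrt AK)$ and bound the frequencies outside the band by Lemma 2. This gives
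$$0<c(\theta)^3\le h^{-3}\|S_i\phi_\theta\|_{L_2}^2\le CA^{-1/2}+16A^{3/2}\|\psi_\theta\|_{L_2}^2 .$$

So $\liminf_{K\to\infty}\|\psi_\theta\|_{L_2}>0$ once $A$ is large, depending on $\theta$. Given $\epsilon>0$, dominated convergence lets us fix $A$ and $\rho>0$ such that
$$\mathbb E\big[V^21\{\|\psi_\theta\|_{L_2}^2<\rho\}\big]\le\epsilon\quad\text{for all large }K.$$

Put $q(\theta)=V(\theta)/\|\psi_\theta\|_{L_2}^2$ when $\|\psi_\theta\|_{L_2}^2\ge\rho$, and $q(\theta)=0$ otherwise. Let $K^d=m/\delta$ with $\delta\in(0,1)$, and define
$$w=\sum_{i=1}^mq(\theta_i)\psi_{\theta_i},\qquad v=v_0-K^{3/2}w.$$
Below, $C_\epsilon$ may depend on $\epsilon$ but not on $\delta$. By (9), $\|\mathbb E[q\psi_\theta]\|_{L_2}^2\le C_\epsilon K^{-d}$. Hence
$$\mathbb E\|w\|_{L_2}^2\le C_\epsilon(m+m^2K^{-d})\le C_\epsilon m.$$

The same bound holds for $w_j$, the sum with its $j$th term removed. We have
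$$(v,\phi_{\theta_j})=V(\theta_j)1\{\|\psi_{\theta_j}\|_{L_2}^2<\rho\}-(w_j,\psi_{\theta_j}).$$
Independence and (9) give $\mathbb E(v,\phi_{\theta_j})^2\le2\epsilon+C_\epsilon\delta$.

Both $F\circ\gamma$ and the affine part of the network are bounded in $H^p$, and $\|K^{3/2}w\|_{H^{-p}}\le K^{-d/2}\|w\|_{L_2}$. So for all $\|\Theta\|\le\bar M$,
$$(v,\Delta_\gamma)\ge1-CK^{-d/2}\|w\|_{L_2}-\bar M\Big(\frac1m\sum_j(v,\phi_{\theta_j})^2\Big)^{1/2}.$$

Choose $\epsilon$ small, and then $\delta$ small. By Markov's inequality, with probability at least $1-\nu$ the right side is at least $1/2$ and $\|w\|_{L_2}\le C\sqrt m$. On this event,
$$\tfrac12\le C\|v\|_{H^1}\|\Delta_\gamma\|_\omega\le CK^{5/2}\sqrt m\,\|\Delta_\gamma\|_\omega.$$
Since $K\asymp m^{1/d}$, the claim follows. ∎

## IV. Application

We now convert Theorems 1 and 2 into closed-loop bounds.

### A. Setup and Existing Results

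Consider the single-input case of the plant and reference model in [1]:
$$\dot x_t=Ax_t+B(u_t+f(x_t)),\qquad\dot x_t^r=A_rx_t^r+B_rr_t.$$
Here $A$ and $f$ are unknown, $A_r$ is Hurwitz, and $(A_r,B_r)$ is controllable. The matching conditions are $A+BK_x=A_r$ and $BK_r=B_r$. Since $B$ and $B_r$ are known, so is $K_r$.

We assume that $F(x)=f(x)-K_xx$ lies in $\mathcal F_M$ for a known $M$. We also assume that $x_t^r-\gamma(\omega t)\to0$ for some orbit. For the smooth plants considered there, [1] and [2] bound the tracking error $e_t=x_t-x_t^r$ by $O(m^{-1/2})$.

**Lemma 6.** *Let $r_t$ be a constant plus $J$ nonzero sinusoids with distinct positive frequencies, where $1\le J\le n/2$. For $R$ large enough to contain it, the steady-state reference is a nondegenerate orbit. Its dimension $d$ is the rank of the frequencies over $\mathbb Q$.*

*Proof.* Let the entries of $\omega$ be a basis of the additive group generated by the frequencies $\lambda_j$. Then $\lambda_j=\omega^\top k_j$, where the $k_j$ generate $\mathbb Z^d$. The steady state is $\gamma(\omega t)$, with
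$$\gamma(s)=\bar x+\sum_j\operatorname{Re}(v_je^{\mathrm ik_j^\top s}),$$
where $v_j$ is a nonzero multiple of $(\mathrm i\lambda_jI-A_r)^{-1}B_r$.

The vectors $v_j,\bar v_j$ are linearly independent. Otherwise, clearing denominators would give a nonzero polynomial in $A_r$ of degree less than $2J\le n$ that annihilates $B_r$, contrary to controllability. Thus every $\cos k_j^\top s$ and $\sin k_j^\top s$ is an affine function of $\gamma(s)$, and $\gamma$ is an embedding.

For small $\epsilon>0$, the function $u(s)=\sum_j\cos k_j^\top(s-s_1)-J+\epsilon$ is therefore a positive multiple of some $u_\theta$. The set $\{u\ge0\}$ is a small convex body around $s_1$ on which $\nabla^2u\prec0$. Where $u=\dot u=0$, the vector $\nabla u$ is nonzero and orthogonal to $\omega$, while $\omega^\top\nabla\dot u<0$. So $\theta$ is regular. The normals to this body take every direction, and the choice of $s_1$ places the corresponding boundary point anywhere. ∎

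Let $P\succ0$ solve $A_r^\top P+PA_r=-I$, and use the control

$$
u_t=K_rr_t-\kappa B^\top Pe_t-\Theta_t^\top\Psi(x_t).\tag{10}
$$

The fixed gain $\kappa$ replaces the state-limiting term of [2]. With the Hurwitz matrix $A_e=A_r-\kappa BB^\top P$, the error obeys

$$
\dot e_t=A_ee_t+B\big(F(x_t)-\Theta_t^\top\Psi(x_t)\big).\tag{11}
$$

If $\|\Theta_t\|\le4M$, the term in parentheses is bounded by $L(1+\|x_t\|)$, where $L$ depends only on $M$ and $R$. Completing the square gives
$$\frac d{dt}e^\top Pe\le-\|e\|^2+\frac{L^2}{2\kappa}(1+\|x^r\|+\|e\|)^2 .$$
We may therefore fix $\kappa$, independently of $m$, so that $x_t$ is bounded and eventually remains in $B_0(R)$, from every initial state.

The weights start at zero and follow the projected update
$$\dot\Theta=Y-\sigma\Big(\frac{\|\Theta\|}M-3\Big)\,\sigma(\Theta^\top Y)\frac{\Theta}{\|\Theta\|^2},$$
whose second term is zero for $\|\Theta\|\le3M$. This keeps $\|\Theta\|\le4M$ and $\|\dot\Theta\|\le\|Y\|$. For any fixed $\|\Theta^*\|\le3M$, the difference $\tilde\Theta=\Theta-\Theta^*$ satisfies

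$$
\frac d{dt}\|\tilde\Theta\|^2\le2\tilde\Theta^\top Y.\tag{12}
$$

Choose $\lambda>0$ with $\|e^{A_et}\|\le Ce^{-\lambda t}$. Define filters, started at zero, and the augmented error $\varepsilon$ by
$$\dot Z=A_eZ+B\Psi(x)^\top,\qquad\dot\zeta=A_e\zeta-Z\dot\Theta,\qquad\dot q=\lambda(\|e\|-q),\qquad\varepsilon=e+\zeta.$$

### B. Guaranteed Tracking Rates

**Theorem 3.** *For all large $m$ and every plant with $F\in\mathcal F_M$, each of the following holds with probability at least $1-\nu$, simultaneously for all initial states.*

*(a) If the orbit is nondegenerate and $Y=(1+t)^{-1/2}Z^\top\varepsilon$, then*
$$\|e\|_{\rm rms}\le C\ell_mm^{-\beta_d}.$$

*(b) For any orbit, the usual Lyapunov law $Y=\Psi(x)B^\top Pe$ gives*
$$\|e\|_{\rm rms}\le C\ell_mm^{-1/2-3/(2d)}.$$

*(c) If $d=1$, $\delta=m^{-3}\log^{12}m$, and $Y=\sigma(\|\varepsilon\|-\delta-q/2)Z^\top\varepsilon$, then*
$$\limsup_{t\to\infty}\|e_t\|\le2\delta.$$

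*Proof.* For continuous $v$ on $\mathbb T^d$, let
$$\mathcal Hv(s)=\int_0^\infty e^{A_et}B\,v(s-\omega t)\,dt.$$
The steady-state response of $(A_e,B)$ to the input $v(\omega t)$ is $\mathcal Hv(\omega t)$. The multiplier of $\mathcal H$ is $(\mathrm i\omega^\top k\,I-A_e)^{-1}B$, whose norm is comparable to $\langle\omega^\top k\rangle^{-1}$. Weyl's equidistribution theorem gives

$$
\|\mathcal Hv(\omega t)\|_{\rm rms}=\|\mathcal Hv\|_{L_2}\asymp\|v\|_\omega.\tag{13}
$$

In each part, let $\Theta^*$ and $\Delta$ come from the corresponding part of Theorem 1. We choose $\eta$ small compared with the constants below, none of which depends on $\eta$. Since $x_t$ eventually stays in the ball,

$$
|\Delta(x_t)-\Delta_\gamma(\omega t)|\le\eta\|e_t\|+o(1)\quad\text{as }t\to\infty.\tag{14}
$$

Set $w=\varepsilon+Z\tilde\Theta$. Direct differentiation gives $\dot w=A_ew+B\Delta(x)$. Hence $w$, $Z$, $\varepsilon$, $\zeta$ and $q$ are bounded, and the solution exists for all time.

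For (a), inequality (12) gives
$$\sqrt{1+t}\,\frac d{dt}\|\tilde\Theta\|^2\le2(w-\varepsilon)^\top\varepsilon\le\|w\|^2-\|\varepsilon\|^2.$$
Integration by parts and $\|\tilde\Theta\|\le7M$ show that
$$\int_0^T(\|\varepsilon\|^2-\|w\|^2)\,dt\le49M^2\sqrt{1+T}.$$
Also $\dot\Theta\to0$, so $\zeta\to0$. By (13) and (14),
$$\|e\|_{\rm rms}=\|\varepsilon\|_{\rm rms}\le\|w\|_{\rm rms}\le C\|\Delta_\gamma\|_\omega+C\eta\|e\|_{\rm rms}.$$
Taking $C\eta\le1/2$ proves (a).

For (b), equations (11) and (12) give
$$\frac d{dt}\big(e^\top Pe+\|\tilde\Theta\|^2\big)\le-\|e\|^2+2e^\top PB\,\Delta(x).$$
Averaging and using (14) yields $\|e\|_{\rm rms}\le C\|\Delta_\gamma\|_{L_2}+C\eta\|e\|_{\rm rms}$. The last term is absorbed as before.

For (c), integration by parts and Theorem 1(c) give $\|\mathcal H\Delta_\gamma\|_\infty\le C\ell_mm^{-3}$. By (14), for all large $t$,
$$\|w_t\|\le C\ell_mm^{-3}+C\eta q_t+o(1)\le\delta+q_t/2.$$
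Put $D_t=\sigma(\|\varepsilon_t\|-\delta-q_t/2)$. For these $t$,
$$\frac d{dt}\|\tilde\Theta\|^2\le2D_t\|\varepsilon_t\|(\|w_t\|-\|\varepsilon_t\|)\le-2\delta D_t^2.$$
Thus $D_t$ is square integrable. It is also Lipschitz in $t$, so $D_t\to0$. Then $\dot\Theta\to0$ and $\zeta\to0$. Since $\limsup q_t\le\limsup\|e_t\|$, we obtain $\limsup\|e_t\|\le\delta+\frac12\limsup\|e_t\|$. ∎

### C. Limits on Tracking Accuracy

A lower bound must restrict the speed of adaptation, because an arbitrarily fast weight acts as high-gain feedback.

**Theorem 4.** *In (10), replace $\Psi$ by any $L$-Lipschitz regressor $\Phi$ with $\|\Phi(0)\|\le L$. Let $\Theta_t$ be any locally absolutely continuous weights with $\|\Theta_t\|\le\bar M$ and $\dot\Theta_t\to0$. Then*
$$\|e\|_{\rm rms}\ge c\inf_{\|\Theta\|\le\bar M}\|(F-\Theta^\top\Phi)\circ\gamma\|_\omega,$$
*where $c$ depends on $\Phi$ and the weights only through $L$ and $\bar M$. If $d=1$, the condition $\dot\Theta_t\to0$ can be replaced by $\|\dot\Theta\|_{\rm rms}\le L\|e\|_{\rm rms}$.*

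*Proof.* Divide time into windows of length $T$, and let $\bar\Theta_t$ be the weight at the start of the window containing $t$. Write $e_t$ by variation of constants in (11), with integration variable $t'$.

Replacing $x_{t'}$ by $\gamma(\omega t')$ changes the result by at most $C\|e\|_{\rm rms}$ in RMS. Replacing $\Theta_{t'}$ by $\bar\Theta_t$ then changes it by at most $C(1+T)\|\dot\Theta\|_{\rm rms}$. Both bounds follow from Young's convolution inequality. With $H_\Theta=\mathcal H[(F-\Theta^\top\Phi)\circ\gamma]$, this gives
$$\|H_{\bar\Theta_t}(\omega t)\|_{\rm rms}\le C\|e\|_{\rm rms}+C(1+T)\|\dot\Theta\|_{\rm rms}.$$

The family $\{H_\Theta:\|\Theta\|\le\bar M\}$ is compact in the uniform norm. By Weyl's theorem, the window average of $\|H_\Theta(\omega t)\|^2$ tends to $\|H_\Theta\|_{L_2}^2$ as $T\to\infty$, uniformly in $\Theta$ and in the window. If $\dot\Theta\to0$, let $T\to\infty$ and use (13). If $d=1$, take $T$ to be the period, for which the window average is exact. ∎

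The law in Theorem 3(a) meets the hypotheses of Theorem 4, so Theorem 2 applies to the same closed loop.

**Corollary 1.** *Let the orbit be nondegenerate, and use the law in Theorem 3(a). If $d\le5$ and $f$ is not affine on the orbit, then for all large $m$, with probability at least $1-2\nu$,*
$$c\,m^{-\beta_d}\le\|e\|_{\rm rms}\le C\ell_m\,m^{-\beta_d},$$
*where $c$ depends on the plant. For every $d$, any design covered by Theorem 4 with at most $2m$ regressor entries has $\|e\|_{\rm rms}\ge c\,m^{-\beta_d}/\ell_m$ on some plant with $F\in\mathcal F_M$, with probability at least $1-\nu$.*

**Remark 1.** The second statement includes regressors designed with full knowledge of the reference. On $\mathcal F_M$, such knowledge improves on uniformly random ReLUs by at most logarithmic factors.

## V. Conclusion and Future Directions

We determined the tracking exponent of MRAC with random ReLUs on nondegenerate periodic and quasi-periodic references. It depends only on the number of independent frequencies. For a simple periodic orbit, tracking error $\epsilon$ is reached with about $\epsilon^{-1/3}$ neurons, where the uniform approximation bound calls for $\epsilon^{-2}$.

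The constants and the threshold for $m$ depend on the orbit and the state dimension, and we have not quantified them or optimized the logarithms. Peak-error bounds for $d\ge2$ and the exponents of degenerate orbits remain open. So does the exact rate of the usual Lyapunov law, which for periodic references lies between $m^{-3}$ and $m^{-2}$ up to logarithms, by Theorems 2–4.
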